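# A Short Convergence Proof for Gradient Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gradient Pursuit is a greedy method for sparse signal approximation. Blumensath and Davies showed that, for a finite dictionary spanning the signal space, each iteration multiplies the residual energy by at most a constant $c<1$ that depends only on the dictionary.**

**This note derives their theorem, with their constant, from two applications of Pythagoras' theorem. The decrease in energy is never computed, and no result on greedy approximation is imported. Under the same spanning assumption, the argument also gives a smaller constant for overcomplete dictionaries with unit-norm atoms, and it covers Approximate Conjugate Gradient Pursuit.**

***Index Terms*— Sparse Approximation, Gradient Pursuit, Exact Line Search, Linear Convergence.**

## I. Introduction

Sparse approximation describes a signal $\mathbf{x}\in\mathbb{R}^M$ using a few columns, or atoms, of a dictionary $\mathbf{\Phi}\in\mathbb{R}^{M\times N}$. Greedy methods build a coefficient vector $\mathbf{y}$ by repeatedly selecting the atom most correlated with the residual
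$$\mathbf{r}=\mathbf{x}-\mathbf{\Phi}\mathbf{y}. \tag{1}$$
After each selection, Matching Pursuit [1] adjusts one coefficient, whereas Orthogonal Matching Pursuit [2] solves a least squares problem over all selected atoms. Gradient Pursuit (GP), due to Blumensath and Davies [3], takes one steepest descent step on that least squares problem.

The convergence theorem for GP [3, Theorem 3] says that the residual energy contracts by a fixed factor, provided the atoms span $\mathbb{R}^M$. The original proof computes the decrease in energy in closed form, substitutes the gradient to obtain a quartic divided by a quadratic, and bounds this quotient from below. It finishes with a result from Mallat's book [4, Theorem 9.10]. Hernández and Vera [5, Theorem 4.1] use the same quotient in their analysis under a restricted isometry assumption.

The proof given here replaces this calculation with two orthogonality relations, both classical for steepest descent. Bounding a gradient by the difference of two successive, orthogonal gradients is a textbook device, used for example by Ciarlet [6, Chapter 8]. De Klerk, Glineur and Taylor [7] base their worst-case analysis of exact line search on the same two relations. Our observation is that these relations, restricted to the selected atoms, give the GP theorem in a single chain of inequalities and with no loss in the constant.

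### A. Paper Overview

Section II recalls the algorithm, and section III contains the complete proof. Section IV gives two extensions that are not needed for that proof. Section V compares the argument with the earlier ones.

### B. Notation

The atoms are denoted by $\phi_1,\dots,\phi_N$ and need not be normalised. For an index set $\Gamma$, we write $\mathbf{\Phi}_\Gamma$ and $\mathbf{y}_\Gamma$ for the corresponding columns and entries. The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector or the induced norm of a matrix, and $\mathbf{u}\perp\mathbf{v}$ means $\langle\mathbf{u},\mathbf{v}\rangle=0$.

## II. Gradient Pursuit

The algorithm of [3] proceeds as follows.

1) Set $\mathbf{r}^0=\mathbf{x}$, $\mathbf{y}^0=\mathbf{0}$ and $\Gamma^0=\emptyset$.
2) For $n=1,2,\dots$
   - a) Choose any $i^n$ maximising $|\langle\phi_i,\mathbf{r}^{n-1}\rangle|$ over all $i$, and set $\Gamma^n=\Gamma^{n-1}\cup\{i^n\}$.
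   - b) Form the direction $\mathbf{d}^n=\mathbf{\Phi}_{\Gamma^n}^T\mathbf{r}^{n-1}$.
   - c) Set $\mathbf{c}^n=\mathbf{\Phi}_{\Gamma^n}\mathbf{d}^n$ and $\mathbf{r}^n=\mathbf{r}^{n-1}-a^n\mathbf{c}^n$, with $a^n$ chosen so that $\mathbf{r}^n\perp\mathbf{c}^n$.
   - d) Obtain $\mathbf{y}^n$ by adding $a^n\mathbf{d}^n$ to the entries of $\mathbf{y}^{n-1}$ indexed by $\Gamma^n$.

Step 2.c) is the exact line search, $a^n=\langle\mathbf{r}^{n-1},\mathbf{c}^n\rangle/\|\mathbf{c}^n\|_2^2$. If $\mathbf{c}^n=\mathbf{0}$, we take $a^n=0$.

## III. Convergence

We assume that the atoms span $\mathbb{R}^M$. This assumption enters [3] through its use of [4]. It cannot be dropped, since GP makes no progress on a non-zero signal orthogonal to every atom.

Let $\omega$ be the largest constant such that
$$\omega\|\mathbf{v}\|_2^2\le\|\mathbf{\Phi}^T\mathbf{v}\|_\infty^2\quad\text{for all }\mathbf{v}\in\mathbb{R}^M. \tag{2}$$

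*Theorem 1* ([3, Theorem 3]): If the atoms span $\mathbb{R}^M$, then for every signal $\mathbf{x}$ and every $n\ge1$ the GP residuals satisfy
$$\|\mathbf{r}^n\|_2^2\le c\,\|\mathbf{r}^{n-1}\|_2^2,\qquad c=1-\frac{\omega}{\|\mathbf{\Phi}\|_2^2}<1. \tag{3}$$

*Proof:* Write $\mathbf{r}=\mathbf{r}^{n-1}$, $\mathbf{s}=\mathbf{r}^n$ and $\mathbf{A}=\mathbf{\Phi}_{\Gamma^n}^T$. By step 2.c), $\mathbf{s}$ is orthogonal to $\mathbf{c}^n=\mathbf{A}^T\mathbf{A}\mathbf{r}$, and $\mathbf{r}-\mathbf{s}$ is a multiple of this vector. Hence
$$\mathbf{A}\mathbf{s}\perp\mathbf{A}\mathbf{r}\qquad\text{and}\qquad\mathbf{s}\perp\mathbf{r}-\mathbf{s}. \tag{4}$$
By step 2.a), $\mathbf{A}\mathbf{r}$ contains an entry of $\mathbf{\Phi}^T\mathbf{r}$ of largest magnitude. Using (2), and Pythagoras' theorem once for each relation in (4), we get
$$\omega\|\mathbf{r}\|_2^2\le\|\mathbf{A}\mathbf{r}\|_2^2\le\|\mathbf{A}\mathbf{r}-\mathbf{A}\mathbf{s}\|_2^2\le\|\mathbf{\Phi}\|_2^2\,\|\mathbf{r}-\mathbf{s}\|_2^2=\|\mathbf{\Phi}\|_2^2\left(\|\mathbf{r}\|_2^2-\|\mathbf{s}\|_2^2\right), \tag{5}$$
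which rearranges to the stated bound. Finally $\omega>0$, because $\mathbf{\Phi}^T$ has a left inverse $\mathbf{B}$, so that $\|\mathbf{v}\|_2=\|\mathbf{B}\mathbf{\Phi}^T\mathbf{v}\|_2\le\sqrt{N}\,\|\mathbf{B}\|_2\|\mathbf{\Phi}^T\mathbf{v}\|_\infty$. ■

The constant in (3) is the one obtained in [3], taken at the best admissible value of $\omega$.

## IV. Extensions

### A. A Smaller Constant

Using the lengths of the atoms as well as the norm of the dictionary gives a better bound. Let $\mu=\max_i\|\phi_i\|_2$.

*Theorem 2:* If the atoms span $\mathbb{R}^M$, then for every signal $\mathbf{x}$ and every $n\ge1$ the GP residuals satisfy
$$\|\mathbf{r}^n\|_2^2\le\left(1-\frac{4\omega}{(\|\mathbf{\Phi}\|_2+\mu)^2}\right)\|\mathbf{r}^{n-1}\|_2^2. \tag{6}$$

*Proof:* Keep the notation of the previous proof. The vectors $\mathbf{A}(\mathbf{r}+\mathbf{s})$ and $\mathbf{A}(\mathbf{r}-\mathbf{s})$ sum to $2\mathbf{A}\mathbf{r}$, and by (4) they have the same Euclidean length. Each entry of $\mathbf{A}(\mathbf{r}-\mathbf{s})$ is the inner product of $\mathbf{r}-\mathbf{s}$ with an atom. Therefore
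$$\begin{aligned}
2\sqrt{\omega}\,\|\mathbf{r}\|_2\le2\|\mathbf{A}\mathbf{r}\|_\infty
&\le\|\mathbf{A}(\mathbf{r}+\mathbf{s})\|_2+\|\mathbf{A}(\mathbf{r}-\mathbf{s})\|_\infty\\
&\le(\|\mathbf{\Phi}\|_2+\mu)\,\|\mathbf{r}-\mathbf{s}\|_2.
\end{aligned} \tag{7}$$
Square both ends and use $\|\mathbf{r}-\mathbf{s}\|_2^2=\|\mathbf{r}\|_2^2-\|\mathbf{s}\|_2^2$. ■

The splitting in (7) is the reflection argument commonly used to prove Buzano's inequality [8].

Since $\mu\le\|\mathbf{\Phi}\|_2$, the bound (6) is never weaker than (3). For unit-norm atoms and $N>M$ it is strictly stronger, because then $\|\mathbf{\Phi}\|_2^2\ge\operatorname{tr}(\mathbf{\Phi}\mathbf{\Phi}^T)/M=N/M>1=\mu^2$.

### B. Approximate Conjugate Gradient Pursuit

Approximate Conjugate Gradient Pursuit (ACGP) [3, Section III-C] modifies step 2.b) by adding a multiple of the previous direction, padded with a zero if a new atom has been selected. The multiple $b^n$ makes the two directions conjugate, which means that
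$$\mathbf{c}^n=\mathbf{\Phi}_{\Gamma^n}\mathbf{\Phi}_{\Gamma^n}^T\mathbf{r}^{n-1}+b^n\mathbf{c}^{n-1},\qquad\mathbf{c}^n\perp\mathbf{c}^{n-1}. \tag{8}$$
Here $\mathbf{c}^0=\mathbf{0}$, and $b^n=0$ whenever $\mathbf{c}^{n-1}=\mathbf{0}$. Convergence of this method was left open in [3] and treated by the same authors in [9]. We include it because it needs no further estimate.

*Theorem 3:* If the atoms span $\mathbb{R}^M$, then (3) and (6) also hold for ACGP.

*Proof:* The proofs above use the algorithm only through step 2.a) and the relations (4), so it suffices to verify (4). The line search gives $\mathbf{s}\perp\mathbf{c}^n$, and hence $\mathbf{s}\perp\mathbf{r}-\mathbf{s}$.

The vector $\mathbf{c}^{n-1}$ is orthogonal to $\mathbf{r}$ by the preceding line search (trivially so if $n=1$), and to $\mathbf{c}^n$ by (8). It is therefore orthogonal to $\mathbf{s}=\mathbf{r}-a^n\mathbf{c}^n$. Thus $\mathbf{s}$ is orthogonal to $\mathbf{c}^n-b^n\mathbf{c}^{n-1}=\mathbf{A}^T\mathbf{A}\mathbf{r}$, that is, $\mathbf{A}\mathbf{s}\perp\mathbf{A}\mathbf{r}$. ■

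## V. Discussion and Conclusion

The proof of Theorem 1 uses the selection rule and the operator norm, as do the proofs in [3] and [5]. Those proofs, however, insert the explicit step size to establish
$$\|\mathbf{r}\|_2^2-\|\mathbf{s}\|_2^2=\frac{\langle\mathbf{r},\mathbf{c}^n\rangle^2}{\|\mathbf{c}^n\|_2^2}=\frac{\|\mathbf{A}\mathbf{r}\|_2^4}{\|\mathbf{A}^T\mathbf{A}\mathbf{r}\|_2^2}, \tag{9}$$
and then estimate the last quotient. The chain (5) needs neither the value of the step size nor this quotient, and it holds as written when the residual is zero. The appeal to [4] is replaced by one line of linear algebra.

The argument also uses less about the algorithm. The last expression in (9) is specific to the gradient direction, whereas (5) holds for any update that follows the greedy selection and satisfies (4). This is why the same proof serves for both GP and ACGP.
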